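# Grid Sizes for Linear-Fractional Optimization over Distribution Functions without an Interior Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bounds for Bayes estimates over a moment class of priors can be computed by linear programming on a grid. Golodnikov, Knopov, Pardalos and Uryasev proved convergence of such a method, without a rate, when the constraints have an interior point and the denominator is bounded away from zero. We show that neither assumption is needed to bound the size of a grid adapted to the constraints and the likelihood. Consider $m\ge2$ Borel moment constraints and a Borel likelihood on a subset of $[0,1]^n$, with at least one admissible posterior. For $0<\beta\le2$, one grid of $C\varepsilon^{-n/\beta-(m-1)/2}$ nodes gives, within $\varepsilon$, the posterior bounds for all functions in the unit Hölder ball of order $\beta$. The constraints are kept exactly, $C$ depends only on $n,m,\beta$, and the order is optimal in the worst case. For $m=1$ our upper bound has an extra logarithmic factor. For semialgebraic, and more generally o-minimal, families of data, $C\varepsilon^{-n/\beta}$ nodes suffice, with one constant for the whole family.

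## 1 Introduction

In reliability studies, a prior distribution is often known only through a few moments or quantiles. A conservative analysis then reports the range of the Bayes estimate over all priors consistent with this information. Each endpoint of the range is the optimal value of a linear-fractional functional on a set of distributions.

Golodnikov, Knopov, Pardalos and Uryasev [8] compute this value by solving one linear program on each of a sequence of finer grids. Their main result, Theorem 11, asserts convergence for piecewise continuous, semicontinuous data. It requires a distribution that satisfies all constraints strictly (the Slater condition) and a lower bound $\gamma>0$ on the denominator. In the Bayes problem, precise prior information makes the Slater margin small, and a large sample can make $\gamma$ exponentially small.

Later work supplied rates. Still [16] obtained rates in the mesh size, up to second order, for regular semi-infinite programs. The result closest to ours is Theorem 12 of Liu, Pichler and Xu [10]. For Lipschitz constraints with Slater margin $\sigma$, it bounds the Kantorovich distance between a moment class and its discretization by $O(1+1/\sigma)$ times the mesh size. For small $\sigma$ this gives $O((\sigma\varepsilon)^{-n})$ nodes for accuracy $\varepsilon$. Equality constraints are treated through Hoffman constants in [11], and chance constraints in [9]. Recent approximation results for ratios of expectations appear in [15]. The error bounds known to us have constants that depend on the individual problem, through a Slater margin, a Hoffman constant, the regularity of the data or the size of the denominator.

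This paper removes that dependence from the number of nodes. We obtain:

1. a bound on the grid size for arbitrary Borel constraints and likelihoods, with no Slater condition and no lower bound on the denominator, and a smaller bound that is uniform over each o-minimal family (Theorem 5, the main result);
2. convergence of the iteration of [8] on these grids without the Slater condition, with a rate for piecewise Hölder objectives; here the bound $\gamma$ is still assumed (Theorem 6);
3. under the Slater and denominator conditions and for bounded data, a procedure that finds the weight defining the grids with logarithmically many linear programs (Theorem 7);
4. matching lower bounds on the grid size, up to a logarithm for a single Borel constraint (Theorems 8 and 9).

Our grids depend on the constraints, whereas [8] allows arbitrary refining grids. Section 2 shows that such dependence is necessary.

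Several ideas are borrowed. Restoring feasibility by adding a small measure goes back at least to [8]. Bases of maximal volume, and the exchange step that finds approximate ones, are the barycentric spanners of Awerbuch and Kleinberg [1]. Norms in such bases serve as sampling weights in [5]. Lemma 2 is a form of the polytope approximation argument of Dudley [7] and Bronshtein and Ivanov [3], written with Minty's parametrization [12]. The new step is to take the correcting measures from restrictions of admissible priors. This yields a weight whose integral is bounded by a constant depending only on $m$, and it suffices to approximate the data relative to that weight.

## 2 Sensitivity to the grid in binomial sampling

Suppose that $k$ failures are observed in $N$ trials, so that the likelihood of the failure probability $p\in[0,1]$ is proportional to $p^k(1-p)^{N-k}$. Fix a finite grid $R\subset[0,1]$ containing $0$ and $1$.

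### 2.1 The mean and variance are given

Let the mean $\mu$ lie strictly between neighboring nodes $x'<x''$. Since $(p-x')(p-x'')\ge0$ on $R$, every distribution on $R$ with mean $\mu$ has variance at least $(\mu-x')(x''-\mu)$. For a smaller positive variance the grid problem is infeasible, although a beta prior with these moments exists.

### 2.2 One inequality is given

Choose $c\in(1/2,1)\setminus R$, let $k=0$, and impose
$$\int p^2(p-c)^2\,dH(p)\le\sigma .$$
The point mass at $c$ is admissible, so the upper bound for the Bayes estimate is at least $c$. An admissible prior on $R$ places outside $0$ a mass
$$\alpha\le \sigma\Big/\min_{p\in R\setminus\{0\}}p^2(p-c)^2,$$
and for $\alpha<1$ its Bayes estimate is at most $\alpha/(1-\alpha)$. For small $\sigma>0$ the Slater condition holds, but the error exceeds $1/2$. For $\sigma=0$ and irrational $c$, all rational grids containing $0$ return the value $0$, so refinement does not help.

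Thus no grid chosen in advance is accurate for all members of this family of quartic constraints.

## 3 Problem statement

The data are:

- a Borel set $X\subset[0,1]^n$, partitioned into Borel sets $A_1,\dots,A_r$;
- a Borel map $F:X\to\mathbb R^m$ and a convex cone $\mathcal C\subset\mathbb R^m$ containing $0$;
- a Borel likelihood $\ell:X\to[0,\infty)$.

Here $n,m,r\ge1$. Neither $F$ nor $\ell$ need be bounded. The partition serves only to allow discontinuous objectives, as in [8].

Write $\nu(g)=\int g\,d\nu$. Let $K$ be the set of probability distributions $H$ on $X$ for which $F$ is integrable and
$$H(F)\in\mathcal C. \tag{1}$$
The inequality constraints of [8] correspond to $F_i=f_i-a_i$ and $\mathcal C=-\mathbb R^m_+$. Fixed moments correspond to $\mathcal C=\{0\}$. Our only standing assumption is that some $H\in K$ has $0<H(\ell)<\infty$.

For a bounded Borel function $q$, the lower posterior bound is
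$$v(q)=\inf\left\{\frac{H(q\ell)}{H(\ell)}:\ H\in K,\ 0<H(\ell)<\infty\right\}. \tag{2}$$
The upper bound is $-v(-q)$. For a finite set $R\subset X$, let $K(R)$ consist of the members of $K$ supported on $R$. Define $v_R(q)$ by (2) with $K(R)$ in place of $K$, where $\inf\emptyset=+\infty$.

Let $M$ be the convex cone of finite nonnegative measures $\nu$ for which $F$ and $\ell$ are integrable and $\nu(F)\in\mathcal C$. The substitution $\nu=H/H(\ell)$ of Charnes and Cooper [4] gives
$$v(q)=\inf\{\nu(q\ell):\ \nu\in M,\ \nu(\ell)=1\}. \tag{3}$$
The same formula holds on a grid. For polyhedral $\mathcal C$, the value $v_R(q)$ is therefore obtained from one linear program with $|R|$ variables.

Fix $0<\beta\le2$. For a function $g$ on a cube, define $\|g\|_\beta$ as follows. If $\beta\le1$, it is the maximum of $\sup|g|$ and the $\beta$-Hölder constant of $g$. If $\beta>1$, it is the maximum of $\sup|g|$, $\sup|\nabla g|$ and the $(\beta-1)$-Hölder constant of $\nabla g$. Let $Q_\beta$ consist of the functions on $X$ that agree on each $A_j$ with a function $q_j$ on $[0,1]^n$ satisfying $\|q_j\|_\beta\le1$. This class is symmetric, convex and contains $1$. By the Arzelà–Ascoli theorem it is compact in the uniform norm.

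The problem is to make
$$e(R)=\sup_{q\in Q_\beta}\,[\,v_R(q)-v(q)\,] \tag{4}$$
small with few nodes. Adding nodes never increases $e(R)$.

We say that the data belong to a *definable family* if $X$, $A_1,\dots,A_r$, $F$ and $\ell$ depend on a finite-dimensional parameter and are definable, jointly in the point and the parameter, in an o-minimal expansion of the real field. Semialgebraic data of bounded complexity are an example. Exponentials and logarithms may also be used, since the real exponential field is o-minimal [17]. No further condition is placed on $\mathcal C$.

We use two published results.

**Richter's theorem** [14]. Given a finite nonnegative measure and $d$ integrable functions, there is a nonnegative measure supported on at most $d$ points that gives these functions the same integrals.

**Uniform Yomdin–Gromov parametrization** ([13, Section 5]; see also [2]). Consider a definable family of subsets of $[-1,1]^d$, each of dimension at most $n$. There is a constant $C$ such that each member is the union of the images of at most $C$ twice continuously differentiable maps on $(0,1)^n$, whose partial derivatives of orders one and two are bounded by $C$.

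Below, $|\cdot|$ applied to a vector is the Euclidean norm. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $n,m,\beta$. For $0<\eta\le1$ put
$$L_m(\eta)=\eta^{-(m-1)/2}\quad(m\ge2),\qquad L_1(\eta)=\log_2(2/\eta).$$

## 4 Optimization of a linear functional on a weighted grid

We first study the linear problem (3).

**Definition 1.** A *frame* consists of linearly independent vectors $b_1,\dots,b_k\in\mathbb R^m$, $0\le k\le m$, and nonnegative measures $\rho_i^+,\rho_i^-$, each supported on at most $m+1$ points of $X$, such that
$$\rho_i^\pm(\ell)\le1,\qquad \rho_i^\pm(F)\in\pm b_i+\mathcal C. \tag{5}$$

Given a frame, let $V$ be the span of the $b_i$. Fix a linear map $T:\mathbb R^m\to\mathbb R^m$ sending each $b_i$ to the coordinate vector $e_i$, and denote its components by $T_i$. Put
$$X_V=\{x\in X:F(x)\in V\},\qquad w(x)=\max\{\ell(x),\,|TF(x)|_\infty\}.$$

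**Definition 2.** A finite set $R\subset X$ is an *$\eta$-grid* for the frame if it contains the supports of all $\rho_i^\pm$ and has the following property. For each $x\in X_V$ there is a nonnegative measure $\kappa_x$ on $R\cap X_V$ such that, for all $q\in Q_\beta$,
$$|\kappa_x(TF)-TF(x)|_\infty\le\eta w(x),\qquad |\kappa_x(q\ell)-q(x)\ell(x)|\le\eta w(x). \tag{6}$$

The measures $\kappa_x$ need not have unit mass.

**Theorem 1.** Assume that

1. $R$ is an $\eta$-grid for a frame;
2. $\nu\in M$ has finite support in $X_V$, and $\nu(\ell)=1$.

Put $\Delta=(m+1)\eta\,\nu(w)$. Then there is $\nu'\in M$ supported on $R$ such that
$$|\nu'(q\ell)-\nu(q\ell)|\le\Delta\quad(q\in Q_\beta),\qquad \nu'(w)\ge(1-\eta)\nu(w). \tag{7}$$
If $\Delta<1$, then $v_R(q)\le\nu(q\ell)+2\Delta$ for every $q\in Q_\beta$.

**Proof.** Let $\tilde\nu=\sum_x\nu(\{x\})\kappa_x$. Both $\nu$ and $\tilde\nu$ are supported in $X_V$, so (6) gives
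$$\nu(F)-\tilde\nu(F)=\sum_{i=1}^k c_ib_i,\qquad |c_i|\le\eta\,\nu(w).$$
Define
$$\nu'=\tilde\nu+\sum_{c_i>0}c_i\rho_i^++\sum_{c_i<0}|c_i|\rho_i^-.$$
By (5), $\nu'(F)\in\nu(F)+\mathcal C\subset\mathcal C$, so $\nu'\in M$. Passing from $\nu$ to $\tilde\nu$ changes the integral of $q\ell$ by at most $\eta\nu(w)$. The added measures change it by at most $m\eta\nu(w)$. This proves the first inequality in (7).

Using (6) with $q=1$, we have
$$\kappa_x(w)\ge\max\{\kappa_x(\ell),|\kappa_x(TF)|_\infty\}\ge(1-\eta)w(x).$$
Summation gives the second inequality.

Finally, $|\nu'(\ell)-1|\le\Delta$. If $\Delta<1$, the ratio $t=\nu'(q\ell)/\nu'(\ell)$ is defined, $|t|\le1$, and
$$v_R(q)\le t=\nu'(q\ell)+t\,(1-\nu'(\ell))\le\nu(q\ell)+2\Delta.\qquad\diamond$$

We need a frame for which $\nu(w)$ is small. Let $\nu\in M$ be finitely supported with $\nu(\ell)\le1$, and let $E$ be a subset of its support. The vector
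$$b=\int_EF\,d\nu \tag{8}$$
always has measures satisfying (5). Take $\rho^+=\nu|_E$ and $\rho^-=\nu|_{X\setminus E}$. Then $\rho^+(F)=b$ and $\rho^-(F)=-b+\nu(F)\in-b+\mathcal C$. Richter's theorem, applied to $F$ and $\ell$, reduces each support to at most $m+1$ points. No interior point is involved.

**Theorem 2.** Assume that $\nu_1,\dots,\nu_J\in M$ are finitely supported and $\nu_j(\ell)=1$. Then there is one frame for which every $\nu_j$ is supported in $X_V$ and
$$\nu_j(w)\le2m+1 .$$

**Proof.** Let $Z$ be the finite set of all vectors (8) obtained from $\nu_1,\dots,\nu_J$, and let $V$ be its span. If $x$ is an atom of $\nu_j$, then $\nu_j(\{x\})F(x)\in Z$, so $x\in X_V$.

Among the bases of $V$ contained in $Z$, choose one whose determinant in $V$ has the largest absolute value. If $V=\{0\}$, take the empty basis. By the preceding observation, this basis defines a frame.

Replacing $b_i$ by $b\in Z$ multiplies the determinant by $T_ib$. Hence $|Tb|_\infty\le1$ on $Z$. Apply this to the two sets of atoms of $\nu_j$ on which $T_iF$ is positive and negative. It follows that $\nu_j(|T_iF|)\le2$. Since $w\le\ell+\sum_i|T_iF|$, the assertion follows. $\diamond$

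The bound does not depend on $J$.

## 5 Construction of weighted grids

All random points in this section take finitely many values.

**Lemma 1.** Let $0<h\le1$ and $B\ge1$. Suppose a point $x$ and a random point $x'$ of a cube satisfy $|\mathbb Ex'-x|\le Bh^2$ and $\mathbb E|x'-x|^2\le Bh^2$. Then every function $g$ on that cube satisfies
$$|\mathbb Eg(x')-g(x)|\le2B\|g\|_\beta h^\beta .$$

**Proof.** Jensen's inequality gives $\mathbb E|x'-x|^\beta\le Bh^\beta$, which settles the case $\beta\le1$. For $\beta>1$, use
$$|g(x')-g(x)-\nabla g(x)\cdot(x'-x)|\le\|g\|_\beta|x'-x|^\beta$$
and $h^2\le h^\beta$. $\diamond$

### 5.1 Arbitrary Borel data

**Lemma 2.** Let $S$ be a nonempty set, let $P=\prod_{i=1}^d[-c_i,c_i]$, and let $\xi:S\to P$ and $\zeta:S\to\mathbb R$, with $\zeta$ bounded. For $\eta>0$ there is $S'\subset S$ with $|S'|\le\prod_i(1+4c_i/\sqrt\eta)$ such that, for all $y\in P$,
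$$\max_{S'}(y\cdot\xi+\zeta)\ge\sup_S(y\cdot\xi+\zeta)-(2+d/4)\eta .$$

**Proof.** Write $U_y=y\cdot\xi+\zeta$, and choose $x_y\in S$ with $U_y(x_y)\ge\sup U_y-\eta$. The points $y+\xi(x_y)$ lie in $2P$. Cover $2P$ by at most $\prod_i(1+4c_i/\sqrt\eta)$ cubes of side $\sqrt\eta$. For each cube containing such a point, select one corresponding $y'$ and put $x_{y'}$ into $S'$.

If $y$ and $y'$ correspond to the same cube, then
$$
\begin{aligned}
U_y(x_y)-U_y(x_{y'})&=U_{y'}(x_y)-U_{y'}(x_{y'})+(y-y')\cdot(\xi(x_y)-\xi(x_{y'}))\\
&\le\eta+\tfrac14\,|y+\xi(x_y)-y'-\xi(x_{y'})|^2\le\eta+d\eta/4 .
\end{aligned}
$$
Together with the choice of $x_y$, this proves the lemma. $\diamond$

**Lemma 3.** Let $S\subset[0,1]^n$ be nonempty, let $z:S\to[-1,1]^m$ be any map, and let $h,\eta\in(0,1]$. There is $S'\subset S$ with $|S'|\le Ch^{-n}L_m(\eta)$ such that, for each $x\in S$, some random point $x'\in S'$ satisfies
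$$|\mathbb Ez(x')-z(x)|_\infty\le C\eta,\qquad|\mathbb Ex'-x|\le Ch^2,\qquad\mathbb E|x'-x|^2\le Ch^2. \tag{9}$$

**Proof.** Put $a=\eta/h^2$. For each $b\in\{1,\frac12,\frac14,\dots\}$ with $b\ge\eta$, each $i\le m$ and each sign, apply Lemma 2 to
$$\xi(x')=\big(\sqrt a\,x',\ (\sqrt b\,z_j(x'))_{j\ne i}\big),\qquad \zeta(x')=\pm b\,z_i(x')-2a|x'|^2,$$
with
$$P=[-6\sqrt a,6\sqrt a]^n\times[-\sqrt b,\sqrt b]^{m-1}.$$
Let $S'$ be the union of the resulting sets. Then
$$|S'|\le2m\,(1+24/h)^n\sum_b\big(1+4\sqrt{b/\eta}\big)^{m-1}\le Ch^{-n}L_m(\eta).$$

Fix $x\in S$. For $\lambda\in[-1,1]^m$ and $y\in[-1,1]^n$ define
$$\Phi_{\lambda,y}(x')=\lambda\cdot(z(x')-z(x))+a\,y\cdot(x'-x)-a|x'-x|^2 .$$
We claim that
$$\max_{S'}\Phi_{\lambda,y}\ge-C\eta. \tag{10}$$
If $|\lambda|_\infty<\eta$, replacing $\lambda$ by $\eta e_1$ changes $\Phi_{\lambda,y}$ by at most $2(m+1)\eta$. We may therefore assume $|\lambda|_\infty\ge\eta$.

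Choose $i$ and $b$ with $|\lambda_i|=|\lambda|_\infty=\tau b$, where $\frac12<\tau\le1$. Put
$$\Psi(x')=\Phi_{\lambda,y}(x')-(2\tau-1)a|x'-x|^2 .$$
Then $\Psi\le\Phi_{\lambda,y}$ and $\Psi(x)=0$. Take $\xi,\zeta$ corresponding to $b$, $i$ and the sign of $\lambda_i$. Up to a term independent of $x'$, the function $\Psi/\tau$ equals $y^*\cdot\xi+\zeta$, where
$$y^*=\Big(\sqrt a\,(y/\tau+4x),\ \big(\lambda_j/(\tau\sqrt b)\big)_{j\ne i}\Big)\in P .$$
Lemma 2 gives $\max_{S'}\Psi\ge\Psi(x)-C\eta$, which proves (10).

The quantity $\mathbb E\Phi_{\lambda,y}(x')$ is affine in $(\lambda,y)$ and affine in the law of $x'$ on the finite set $S'$. By (10) and the minimax theorem, one law makes it at least $-C\eta$ for all $(\lambda,y)$. Minimizing over $(\lambda,y)$ gives
$$|\mathbb Ez(x')-z(x)|_1+a\,|\mathbb Ex'-x|_1+a\,\mathbb E|x'-x|^2\le C\eta .$$
Since $\eta/a=h^2$, this implies (9). $\diamond$

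**Theorem 3.** For every frame and every $\eta\in(0,1]$ there is an $\eta$-grid with at most $Cr\,\eta^{-n/\beta}L_m(\eta)$ nodes.

**Proof.** It suffices to construct a $C\eta$-grid of this size when $\eta$ is a power of $\frac12$. Where $w(x)=0$, take $\kappa_x=0$. Divide the rest of each $A_j\cap X_V$ into the sets
$$S_u=\{uw\le\ell<2uw\},\quad u=1,\tfrac12,\dots,\eta,\qquad S_0=\{\ell<\eta w\},$$
and ignore the empty ones.

On $S_u$, $u>0$, apply Lemma 3 with $z=u\,TF/\ell$ and $h=(\eta/u)^{1/\beta}$. Writing $\delta_{x'}$ for the unit mass at $x'$, put
$$\kappa_x=\ell(x)\,\mathbb E\big[\delta_{x'}/\ell(x')\big].$$
Then (9) and Lemma 1 give
$$|\kappa_x(TF)-TF(x)|_\infty=\frac{\ell(x)}u\,|\mathbb Ez(x')-z(x)|_\infty\le C\eta w(x),$$
$$|\kappa_x(q\ell)-q(x)\ell(x)|=\ell(x)\,|\mathbb Eq_j(x')-q_j(x)|\le C\ell(x)\eta/u\le 2C\eta w(x).$$

On $S_0$, apply Lemma 3 with $z=TF/w$ and $h=1$, and put
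$$\kappa_x=w(x)\,\mathbb E\big[\delta_{x'}/w(x')\big]. \tag{11}$$
The first error in (6) is again at most $C\eta w(x)$. The second is at most $2\eta w(x)$, because $\ell/w<\eta$ on $S_0$.

Including the supports of the $\rho_i^\pm$, the number of nodes is at most
$$Cr\,L_m(\eta)\Big(1+\sum_u(u/\eta)^{n/\beta}\Big)+2m(m+1).$$
Summing the geometric series gives the stated bound. $\diamond$

### 5.2 Definable data

**Theorem 4.** Assume that the data belong to a definable family. Then for every frame and every $\eta\in(0,1]$ there is an $\eta$-grid with at most $C\eta^{-n/\beta}$ nodes, where $C$ depends only on the family and on $\beta$.

**Proof.** Constants in this proof may depend on the family. Consider the sets
$$Y_j=\Big\{\Big(x,\frac{\ell(x)}{w(x)},\frac{TF(x)}{w(x)}\Big):\ x\in A_j\cap X_V,\ w(x)>0\Big\}\subset[-1,1]^{n+1+m}.$$
Write $V$ as the kernel of an $m\times m$ matrix, and regard the entries of that matrix and of $T$ as additional parameters. The sets $Y_j$ then belong to one definable family. They are graphs over subsets of $\mathbb R^n$, so their dimension is at most $n$.

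The parametrization theorem covers each $Y_j$ by boundedly many maps $\phi=(\phi_x,\phi_\ell,\phi_z):(0,1)^n\to Y_j$ with bounded first and second derivatives. The bounds depend neither on the member of the family nor on the frame.

Let $1/h=\max\{2,\lceil\eta^{-1/\beta}\rceil\}$ and
$$G=\{h^2,h,2h,\dots,1-h,1-h^2\}^n .$$
Let $R$ consist of all the sets $\phi_x(G)$ and the supports of the $\rho_i^\pm$. Then $|R|\le C\eta^{-n/\beta}$.

Let $x\in A_j\cap X_V$ have $w(x)>0$, and write $x=\phi_x(t)$. Move each coordinate of $t$ to the nearest point of $[h^2,1-h^2]$. Then round it randomly to the adjacent grid values, preserving its mean. The resulting point $t'\in G$ satisfies $|t'-t|_\infty\le h$ and $|\mathbb Et'-t|_\infty\le h^2$.

Put $x'=\phi_x(t')$ and define $\kappa_x$ by (11). The two differences in (6), divided by $w(x)$, are
$$\mathbb E\phi_z(t')-\phi_z(t)\quad\text{and}\quad\mathbb Eg(t')-g(t),\qquad g=\phi_\ell\cdot(q_j\circ\phi_x).$$
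The components of $\phi_z$ and the function $g$ have $\|\cdot\|_\beta$ norm at most $C$. By Lemma 1, both differences are at most $Ch^\beta\le C\eta$ in size. Take $\kappa_x=0$ where $w(x)=0$, and rescale $\eta$ by a constant. $\diamond$

## 6 Optimization of a linear-fractional functional without an interior point

We can now prove the main result.

**Theorem 5.** Assume that

1. $X\subset[0,1]^n$, its partition $A_1,\dots,A_r$, the map $F:X\to\mathbb R^m$ and the function $\ell\ge0$ are Borel;
2. $\mathcal C$ is a convex cone containing $0$;
3. some $H\in K$ satisfies $0<H(\ell)<\infty$.

Then for every $\beta\in(0,2]$ and $\varepsilon\in(0,1)$ there is a finite set $R\subset X$ such that
$$0\le v_R(q)-v(q)\le\varepsilon\qquad\text{for all }q\in Q_\beta,$$
and
$$|R|\le C(n,m,\beta)\,r\,\varepsilon^{-n/\beta}L_m(\varepsilon). \tag{12}$$
If the data belong to a definable family, (12) can be replaced by
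$$|R|\le C\varepsilon^{-n/\beta}, \tag{13}$$
where $C$ depends only on the family and on $\beta$.

**Proof.** Choose a finite $\varepsilon/4$-net $q^1,\dots,q^J$ in $Q_\beta$ for the uniform norm. By (3) and Richter's theorem, there are finitely supported $\nu_j\in M$ with
$$\nu_j(\ell)=1,\qquad\nu_j(q^j\ell)\le v(q^j)+\varepsilon/4 .$$
Take the frame given by Theorem 2 for these measures. Let $R$ be an $\eta$-grid for it, with
$$\eta=\frac{\varepsilon}{8(m+1)(2m+1)} .$$
Theorems 3 and 4 provide such a grid of size (12) or (13), respectively.

For each $\nu_j$, Theorem 1 applies with $\Delta\le\varepsilon/8$. Thus $v_R(q^j)\le v(q^j)+\varepsilon/2$. In particular, the grid problem is feasible. Both $v$ and $v_R$ are $1$-Lipschitz in the uniform norm, so $v_R(q)\le v(q)+\varepsilon$ throughout $Q_\beta$. The inequality $v_R\ge v$ follows from $K(R)\subset K$. $\diamond$

We next return to the functional and the iteration of [8]. Let $\mathcal C$ be polyhedral, let $g_1,g_2$ be bounded Borel functions with $H(g_2)\ge\gamma>0$ on $K$, and put
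$$\varphi(H)=\frac{H(g_1)}{H(g_2)},\qquad t_*=\inf_{H\in K}\varphi(H).$$

Write the bound of Theorem 5 as $C_0\varepsilon^{-D}$. We may take $D=n/\beta+(m-1)/2$ for $m\ge2$, any $D>n/\beta$ for $m=1$, and $D=n/\beta$ in the definable case. The union of the grids for $\varepsilon=2^{-1},\dots,2^{-j}$ has at most $C_02^{jD}/(1-2^{-D})$ nodes. Let $R_s$ be this union for the largest $j$ for which that bound is at most $s$. For $s\ge s_0$ we obtain
$$R_s\subset R_{s+1},\qquad|R_s|\le s,\qquad e(R_s)\le C_1s^{-1/D}, \tag{14}$$
where $s_0$ and $C_1$ depend only on $C_0$ and $D$.

**Algorithm 1** (the iteration of [8], with one step of Dinkelbach's method [6] per grid). Start with any $H_{s_0}\in K(R_{s_0})$ and $t_{s_0}=\varphi(H_{s_0})$. At iteration $s>s_0$, let $H_s$ minimize $H(g_1-t_{s-1}g_2)$ over $K(R_s)$, and put $t_s=\varphi(H_s)$.

**Theorem 6.** Assume that $\mathcal C$ is polyhedral, $K$ is nonempty, $g_1,g_2$ are bounded and Borel, and $H(g_2)\ge\gamma>0$ on $K$.

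1. Suppose that the restrictions of $g_1,g_2$ to each $A_j$ are continuous, and that the grids (14) are built for $\ell\equiv1$. Then $t_s\downarrow t_*$. If also $g_1-t_*g_2\in B\,Q_\beta$ for some $B>0$, then
$$\limsup_{s\to\infty}s^{1/D}(t_s-t_*)\le C_1B/\gamma .$$
2. Suppose that $g_2=\ell$ and $g_1=q\ell$ with $q\in Q_\beta$, and that the grids (14) are built for $\ell$. Then $t_s\downarrow t_*$ and
$$\limsup_{s\to\infty}s^{1/D}(t_s-t_*)\le C_1 .$$

**Proof.** Let $G_s$ minimize $\varphi$ over $K(R_s)$. Put $\tau_s=\varphi(G_s)$ and $\Gamma=\sup|g_2|$. The grids are nested, so $\tau_s\le t_{s-1}$. The optimality of $H_s$ gives
$$H_s(g_2)(t_s-t_{s-1})\le G_s(g_2)(\tau_s-t_{s-1})\le\gamma(\tau_s-t_{s-1})\le0 .$$
Hence $t_s\le t_{s-1}$ and, with $\omega=\gamma/\Gamma\in(0,1]$,
$$t_s-t_*\le(1-\omega)(t_{s-1}-t_*)+\omega(\tau_s-t_*).$$
Multiply by $s^\alpha$, where $\alpha\ge0$, and note that $(1-\omega)(s/(s-1))^\alpha\to1-\omega<1$. If $s^\alpha(\tau_s-t_*)$ is bounded, then so is $s^\alpha(t_s-t_*)$, and passing to upper limits gives
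$$\limsup s^\alpha(t_s-t_*)\le\limsup s^\alpha(\tau_s-t_*). \tag{15}$$

In case 2 we have $\tau_s-t_*\le e(R_s)$, so (14) and (15) finish the proof.

In case 1 put $q=g_1-t_*g_2$. Since $\gamma\le H(g_2)\le\Gamma$ on $K$, we have $v(q)=0$ and $\tau_s-t_*\le v_{R_s}(q)/\gamma$. This gives the stated rate when $q\in B\,Q_\beta$.

For convergence in general, define
$$q^{(k)}(x)=\sup_{y\in A_j}\,[\,q(y)-k|x-y|\,],\qquad x\in A_j .$$
These functions are uniformly bounded and decrease pointwise to $q$. On each $A_j$ they are restrictions of Lipschitz functions on the cube. By polynomial approximation, each $q^{(k)}$ is a uniform limit of multiples of members of $Q_\beta$. Therefore $v_{R_s}(q^{(k)})\to v(q^{(k)})$ as $s\to\infty$. Bounded convergence now gives
$$\limsup_s v_{R_s}(q)\le\inf_kv(q^{(k)})=v(q)=0 .$$
Apply (15) with $\alpha=0$. $\diamond$

The frame in the proof of Theorem 5 was obtained from nearly optimal measures. When a strictly feasible distribution is available, a frame can instead be found and certified on coarse grids.

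**Algorithm 2.** Let $\mathcal C=-\mathbb R^m_+$. Let $\tilde H$ be a finitely supported distribution with $\tilde H(F_i)\le-\sigma<0$ for all $i$ and with $\tilde\gamma=\tilde H(\ell)>0$. Start from the frame
$$b_i=(\sigma/\tilde\gamma)e_i,\qquad\rho_i^+=0,\qquad\rho_i^-=\tilde H/\tilde\gamma,$$
with supports reduced by Richter's theorem. Put $W_0=4m+1$ and $\eta_0=1/(2+2(m+1)W_0)$.

At each iteration, take an $\eta_0$-grid $R$ for the current frame from Theorem 3, and solve the linear program
$$\nu(w)\to\max \tag{16}$$
subject to
$$\nu\ge0,\qquad\operatorname{supp}\nu\subset R,\qquad\nu(F)\le0,\qquad\nu(\ell)\le1 .$$
If the value is at most $W_0$, stop. Otherwise choose $i$ and a vector $b$ of the form (8), taken from the optimal $\nu$, with $|T_ib|>2$. Replace $b_i$ by $b$, together with its two measures.

**Theorem 7.** In the setting of Algorithm 2, assume that

1. $|F|\le B$ on $X$, and $\ell$ is bounded;
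2. $H(\ell)\ge\gamma>0$ for all $H\in K$.

Then the algorithm stops after at most $m\log_2\big(B\tilde\gamma/(\sigma\gamma)\big)$ replacements, and each program (16) has at most $Cr$ variables. For every $\varepsilon\in(0,1)$, every $\eta$-grid $R$ for the final frame with $\eta=\varepsilon/(4(m+1)W_0)$ satisfies $e(R)\le\varepsilon$.

**Proof.** Each frame spans $\mathbb R^m$, so $X_V=X$. By the second assumption, every feasible $\nu$ in (16) has mass at most $1/\gamma$, so the maximum is attained. Theorem 3 bounds the number of variables.

If $\nu(w)>4m+1$, then $\nu(|T_iF|)>4$ for some $i$. Either the atoms where $T_iF>0$ or those where $T_iF<0$ give a vector $b$ with $|T_ib|>2$. Thus a replacement is possible, and it more than doubles $|\det(b_1,\dots,b_m)|$.

This determinant starts at $(\sigma/\tilde\gamma)^m$. All vectors used have length at most $B/\gamma$, so Hadamard's inequality bounds it by $(B/\gamma)^m$. The bound on the number of replacements follows.

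Suppose the algorithm has stopped. Let $\nu\in M$ be any finitely supported measure with $\nu(\ell)=1$, and put $W=\nu(w)$. Theorem 1 gives $\nu'\in M$ on the last grid with
$$\nu'(w)\ge(1-\eta_0)W,\qquad\nu'(\ell)\le1+(m+1)\eta_0W .$$
Dividing $\nu'$ by $1+(m+1)\eta_0W$ makes it feasible in (16). Therefore
$$(1-\eta_0)W\le W_0\big(1+(m+1)\eta_0W\big),$$
which gives $W\le2W_0$ by the choice of $\eta_0$.

On an $\eta$-grid, Theorem 1 now applies to every such $\nu$ with $\Delta\le\varepsilon/2$. Finitely supported measures suffice in (3), so $e(R)\le\varepsilon$. $\diamond$

**Remarks.**

1. The conclusion of [8] about limit distributions also carries over. In case 1 of Theorem 6, let $X$ be compact, let $\mathcal C=-\mathbb R^m_+$, and let the $F_i$ and $g_1-t_*g_2$ be lower semicontinuous. By the portmanteau theorem, any weak limit point $H$ of $\{H_s\}$ belongs to $K$ and satisfies $H(g_1-t_*g_2)\le0$. It is therefore optimal.

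2. Theorem 5 approximates the whole class of posteriors. The posteriors arising from $K(R)$ form a convex set, and $Q_\beta$ is compact and convex. By the minimax theorem, each posterior arising from $K$ is at distance at most $\varepsilon$ from that set in the metric $\sup_{q\in Q_\beta}|\pi(q)-\pi'(q)|$. For $\beta=r=1$ this metric is equivalent to the Kantorovich metric used in [10].

3. Our bounds count nodes and linear programs. They do not bound the cost of constructing an $\eta$-grid, which in general involves global optimization over $X$. Outside the setting of Theorem 7, we prove the existence of a suitable frame but give no algorithm for finding it.

## 7 Sharpness and results for binomial sampling

We first show that the power of $\varepsilon$ in (12) cannot be reduced, even under the hypotheses of [8].

**Theorem 8.** Let $n,m\ge1$ and $\beta\in(0,2]$. For every sufficiently small $\varepsilon>0$ there is a problem with compact $X$, continuous $F$, $\ell\equiv1$, $r=1$ and $\mathcal C=-\mathbb R_+^m$, satisfying the Slater condition, in which $e(R)\le\varepsilon$ implies
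$$|R|\ge c\,\varepsilon^{-n/\beta-(m-1)/2}.$$

**Proof.** Let $P=[0,\frac12]^n$. Fix distinct points $u_1,\dots,u_m\in[0,1]^n\setminus P$, and put $X=P\cup\{u_1,\dots,u_m\}$.

For small $\eta>0$ put $h=\eta^{1/\beta}$. The set $P\times[0,1]^{m-1}$ contains $J\ge c\,h^{-n}\eta^{-(m-1)/2}$ disjoint open boxes with half-sides $h$ in the first $n$ coordinates and $\sqrt\eta$ in the others. By leaving gaps and shifting the boxes slightly, we may assume that their centers $(x^j,\theta^j)$ have distinct $x^j$.

Choose a continuous map $\theta:P\to[0,1]^{m-1}$ with $\theta(x^j)=\theta^j$. With $\mathbf 1$ denoting the vector of ones, define
$$F(x)=\big(\theta(x),\,|\mathbf 1-\theta(x)|^2\big)\quad(x\in P),\qquad F(u_i)=-e_i .$$
For $m=1$ this means $F=0$ on $P$. The uniform distribution on the $u_i$ has Slater margin $1/m$.

Suppose $|R|<J$. Then some box, say the $j$th, contains no point $(x,\theta(x))$ with $x\in R\cap P$. Put $\lambda=(2(\mathbf 1-\theta^j),1)\ge0$. On $P$ we have
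$$\lambda\cdot F(x)-\lambda\cdot F(x^j)=|\theta(x)-\theta^j|^2 .$$
Fix a smooth function $\psi$ supported in $(-1,1)^n$, with $0\le\psi\le1$ and $\psi(0)=1$. Define
$$g(x)=-\lambda\cdot F(x^j)-\eta\,\psi\big((x-x^j)/h\big)\quad(x\in P),\qquad g(u_i)=\lambda_i .$$
Since $\eta=h^\beta$, fixed smooth cutoff functions extend $g$ to the cube with $\|g\|_\beta\le C_2(n,m,\beta)$.

The function $g+\lambda\cdot F$ vanishes at the $u_i$. On $P$ it equals $|\theta(x)-\theta^j|^2-\eta\psi((x-x^j)/h)$. It is therefore nonnegative on $R$, and every $H\in K(R)$ has $H(g)\ge-\lambda\cdot H(F)\ge0$.

On the other hand, the nonnegative measure
$$\nu=\delta_{x^j}+\sum_iF_i(x^j)\,\delta_{u_i}$$
has $\nu(F)=0$, $\nu(g)=-\eta$ and mass at most $2m$. Hence $e(R)\ge\eta/(2mC_2)$. With $\eta=4mC_2\varepsilon$, the inequality $e(R)\le\varepsilon$ forces $|R|\ge J$. $\diamond$

The order in (13) is necessary for each individual problem that admits a posterior with a density.

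**Theorem 9.** Assume that some posterior $\pi$ arising from $K$ is not singular with respect to Lebesgue measure on $\mathbb R^n$. Then $e(R)\ge c\,|R|^{-\beta/n}$ for every nonempty finite $R\subset X$, where $c>0$ depends only on $\pi,n,\beta$.

**Proof.** There is a Borel set $E\subset X$ of volume $a>0$ on which the absolutely continuous part of $\pi$ has density at least some $b>0$. Fix a smooth function $\psi$ with compact support in $(0,1)^n$, with $0\le\psi\le1$, that equals $1$ outside a subset of the cube of volume at most $a/4$.

Divide the cube into cells of side $h=1/\lceil(4|R|/a)^{1/n}\rceil$. The cells whose interiors meet $R$ have total volume at most $a/4$. Put $q=0$ on these cells. On each other cell, let $q$ be $-c_0h^\beta$ times the copy of $\psi$ rescaled to that cell. For a sufficiently small $c_0>0$ depending only on $\psi,n,\beta$, we have $q\in Q_\beta$.

Since $q$ vanishes on $R$, we have $v_R(q)\ge0$. Also $q\le0$, and $q=-c_0h^\beta$ on a subset of $E$ of volume at least $a/2$. Thus $v(q)\le\pi(q)\le-c_0h^\beta ab/2$. $\diamond$

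Finally, we return to the sampling model of Section 2.

**Corollary.** For each $m$ there is a constant $C_m$ with the following property. Let a class of priors on $[0,1]$ be specified by $m$ equalities or non-strict inequalities, each on a power moment or on the value of the distribution function at a point. Suppose that $k$ failures in $N$ trials have positive probability under some prior in the class. Then for every $\varepsilon\in(0,1)$ there is a grid of at most
$$C_m\,\varepsilon^{-1/2}$$
nodes that gives, within $\varepsilon$, the lower and upper posterior expectations of every $q$ with $|q|,|q'|,|q''|\le1$.

**Proof.** The functions $p^\alpha-a$ with $\alpha>0$, $\mathbf 1_{[0,b]}(p)-a$ and $p^k(1-p)^{N-k}$ are definable in the real exponential field, jointly in $p$ and the real parameters $\alpha,a,b,k,N$. There are finitely many ways to choose the types of the $m$ constraints. Apply (13) with $n=r=1$ and $\beta=2$. $\diamond$

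The corollary covers the Bayes estimate, $q(p)=p$. The positions of the nodes depend on the prior information and on the sample. The bound on their number does not, even when the moments lie on the boundary of the moment space or the sample is arbitrarily large. The mean–variance classes studied in [8] contain beta priors, so by Theorem 9 the order $\varepsilon^{-1/2}$ is optimal for each of them when one grid must serve all such $q$.
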